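\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Obs}[1]{\mbox{\rm(Obs$_{#1}$)}}

\begin{document}

\title{{\huge Convergence and error estimates for spectral approximations of averaged boundary controls of the wave equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: We study the spectral method of Abdelli and Castro for the boundary control of the average in $\sigma$ of the solutions of $u_{tt}=a(\sigma)\Delta u$. Its convergence was known under an averaged observability inequality which, as we show, is false for $a(\sigma)=\sigma$. We prove convergence without this assumption. Let $a(\sigma)=\sigma$ on any interval $[\sigma_1,\sigma_2]\subset(0,\infty)$, and let the domain be a box of any dimension, controlled from the faces that meet at a vertex during a time larger than twice the diameter divided by $\sqrt{\sigma_2}$. For initial data in $L^2\times H^{-1}$, the discrete controls then converge if and only if the target belongs to $H^1_0\times L^2$. This time is optimal for the method. For any positive real analytic $a$, and any smooth domain in which a single wave equation is exactly controllable, they converge when the time is large and the data lie in the domain of a fixed power of the Dirichlet Laplacian. In this setting a variant of the method attains any prescribed algebraic order for regular enough data. An example with two velocities shows that the order of the original method can be bounded.}

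\section{Introduction}

Let $\Omega\subset\RR^d$ be a bounded connected open set, which is either smooth or a box, and let $\Gamma_0$ be a nonempty open part of its boundary $\Gamma$. We deal with the family of controlled wave equations
\begin{equation}\label{eq.wave}
\left\{\begin{array}{ll}
u_{tt}-a(\sigma)\Delta u=0 & \mbox{in }\Omega\times(0,T),\\
u=f\chi_{\Gamma_0} & \mbox{on }\Gamma\times(0,T),\\
u(0)=u^0,\quad u_t(0)=u^1 & \mbox{in }\Omega .
\end{array}\right.
\end{equation}
The parameter $\sigma$ ranges over a compact interval $\Upsilon$ of positive length, and $a$ is measurable and lies between two positive constants. An \textbf{averaged control} for the target $(u^0_T,u^1_T)$ is a control $f$, the same for all $\sigma$, such that
\begin{equation}\label{eq.target}
\int_\Upsilon u(T;\sigma)\,d\sigma=u^0_T,\qquad \int_\Upsilon u_t(T;\sigma)\,d\sigma=u^1_T .
\end{equation}

This notion is due to Zuazua \cite{Zua}. Abdelli and Castro \cite{AC} adapted to it the Galerkin method of \cite{BBL}. They fix a weight $\eta(t)\ge0$ that vanishes near $t=0,T$, impose (\ref{eq.target}) on the first $N$ Fourier coefficients only, and take the control $f^N$ that minimizes $\int_0^T\!\int_{\Gamma_0}|f|^2/\eta$. Their main result (Theorem 6 in the arXiv version) is that $f^N$ converges in $L^2$ to an averaged control, provided that, for some $\varepsilon>0$ and with $\eta$ chosen accordingly,
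\begin{equation}\label{eq.old}
\|(\phi^0,\phi^1)\|^2_{H^1_0\times L^2}\le C\int_\varepsilon^{T-\varepsilon}\!\!\int_{\Gamma_0}\Big|\int_\Upsilon a(\sigma)\,\partial_\nu\phi\,d\sigma\Big|^2 .
\end{equation}
Here $\phi$ is the solution of the uncontrolled equation with data $(\phi^0,\phi^1)$ at $t=T$. Inequality (\ref{eq.old}) is left as an assumption in \cite{AC}. The existence of averaged controls for $a(\sigma)=\sigma$ is described there as open, both for the string and for the square. On numerical grounds it is conjectured that they exist in large time for every parameter interval, and that it suffices to have controllability for part of the parameters.

Let us recall the closest results. Loh\'eac and Zuazua \cite{LoZ} treat averaging measures that are small perturbations of a Dirac mass, and obtain partial results for the string under arithmetic conditions on the velocities. Lazar and Zuazua \cite{LaZ} consider internal observation, where waves of different velocities can be separated microlocally. That separation is not available on the boundary, where their traces may cancel. L\"u and Zuazua \cite{LuZ} computed the averaged dynamics of heat and Schr\"odinger equations for particular laws, including the uniform one, and observed that averaging can be smoothing. B\'arcena-Petisco and Et-Tahri \cite[Theorem 4.2]{BE} proved that the Schr\"odinger equation with internal control is not exactly controllable in average in $L^2$ when the law is absolutely continuous.

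The same smoothing makes (\ref{eq.old}) false for every nonconstant real analytic $a$ (Remark \ref{rem.false}). So the convergence theorem of \cite{AC} does not apply to the model $a(\sigma)=\sigma$. We replace it by results in which no averaged observability is assumed. Throughout, $0\le\eta\in C_c^\infty(0,T)$ and $\{\eta>0\}$ is a nonempty interval, whose length we call the control time. Regularity of the data is measured with powers of the Dirichlet Laplacian. We prove the following.
\begin{enumerate}
\item Let $a(\sigma)=\sigma$ on $[\sigma_1,\sigma_2]$, let $\Omega$ be a box, and let $\Gamma_0$ consist of the $d$ faces that meet at a vertex. Suppose that the control time exceeds $2\,{\rm diam}(\Omega)/\sqrt{\sigma_2}$. Then, for all initial data in $L^2\times H^{-1}$, the controls $f^N$ converge in $L^2$ to an averaged control if and only if the target is in $H^1_0\times L^2$. For controls vanishing near $t=0,T$, this time cannot be reduced (Theorem \ref{th.orig}). The same criterion holds in star-shaped domains controlled on the whole boundary, in an explicit larger time (Theorems \ref{th.sharp} and \ref{th.main}).
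\item Suppose only that the wave equation with velocity one is exactly controllable from $\Gamma_0$, and that $a$ is real analytic, or smooth without flat points, or a step function. If $\eta$ is positive on a large enough interval, then averaged controls exist and $f^N$ converges for all data of a fixed finite regularity (Theorem \ref{th.orig}).
\item In the setting of item 2, minimize $\int\!\!\int|\partial_t^kf|^2/\eta$ instead. For any prescribed $s$, if $k$ is even and large, this method converges in $H^k$ in time with order $N^{-s/d}$ for data with $s$ additional derivatives, and this order is sharp. In the setting of item 1 the original method satisfies the same estimate, in $L^2$, for small $s>0$ (Theorem \ref{th.main}). In an example with two velocities its error is at least a constant times $1/N$ for analytic data.
\item Let $a$ be smooth with $a'\neq0$. In any domain, if the fastest equation of the family is controllable in a time shorter than the control time, then a variant of the method converges to an averaged control which is a distribution in time (Theorems \ref{th.general} and \ref{th.main}).
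\end{enumerate}
Item 1 answers the existence question for the string and the square, with the parameter intervals and times of Experiments 1, 2, 3 and 5 of \cite{AC}.

At high frequency the averaged observation reduces to a finite sum of waves with different velocities. The main idea is that differentiating it in time favors the fastest of these waves, while integrating favors the slowest. After enough such steps one wave dominates, and a perturbation argument in the spirit of \cite{LoZ} applies with no smallness assumption on the original average. In a box we also use that a fast wave can only be cancelled by a slow wave that meets the boundary closer to the normal direction. We combine this with the compactness-uniqueness method \cite{BLR}. The error estimates come from the regularity of the inverse Gramian, as they do for a single equation \cite{DL,EZ}.

Section \ref{sec2} contains the variational characterization of the controls, and Section \ref{sec3} the observability inequalities. The discrete problems are defined in Section \ref{sec4} and their convergence is proved in Section \ref{sec5}. Section \ref{sec6} gives two examples on the limits of the results.

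\section{Variational characterization of averaged controls}\label{sec2}

Let $\Lambda=(-\Delta_D)^{1/2}$, with orthonormal real eigenfunctions $w_n$ and eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. For $s\in\RR$ let $\mathcal H^s$ be the space with norm $\|v\|_s=\|\Lambda^sv\|_{L^2}$. We put
$$
Y^s=\mathcal H^s\times\mathcal H^{s-1},\qquad \HH^s=\mathcal H^s\times\mathcal H^s,\qquad U=L^2(\Gamma_0),
$$
so that $Y^0=L^2\times H^{-1}$ and $Y^1=H^1_0\times L^2$. The norm of $\HH^s$ is also written $\|\cdot\|_s$, and all spaces are complex. Let $V^N$ be the space of pairs of linear combinations of $w_1,\dots,w_N$, let $P^N$ be the projection onto it, and let $V^\infty=\bigcup_NV^N$. Operators are first defined on finite sums and then extended by continuity.

Set $Bv=\partial_\nu\Lambda^{-1}v|_{\Gamma_0}$ and, for $\psi=(\psi^0,\psi^1)$,
$$
W\psi(s)=B\big(\cos(s\Lambda)\psi^0+\sin(s\Lambda)\psi^1\big).
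$$
This is the normal derivative of a wave with velocity one and energy $\frac12\|\psi\|_0^2$. The direct inequality \cite{Li} says that, for every bounded interval $E$,
\begin{equation}\label{eq.direct}
\|W\psi\|_{L^2(E;U)}\le C\|\psi\|_0 .
\end{equation}
Exact controllability of the equation with velocity one in all times larger than $T_0$ is equivalent to the following condition.
\begin{itemize}
\item[(G)] For every bounded interval $E$ with $|E|>T_0$ we have $\|\psi\|_0\le C\|W\psi\|_{L^2(E;U)}$.
\end{itemize}
It holds under the geometric control condition of \cite{BLR}. By conservation of energy, the constants in (\ref{eq.direct}) and (G) do not change when $E$ is translated.

Write $c=\sqrt{a(\sigma)}$ and $Q_c={\rm diag}(c^2,c)$. \emph{From now on $k$ is an even integer, of either sign.} We define
$$
O_k\psi(t)=\int_\Upsilon c^{-k}\,W(Q_c\psi)(ct)\,d\sigma,\qquad R_k=O_k\Lambda^\gamma .
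$$
The number $\gamma\ge0$ is a normalization. It will be fixed in Section \ref{sec3}, and its value is irrelevant in the present section and in Section \ref{sec4}. If $\psi=(\Lambda\phi^0,-\phi^1)$, then $O_0\psi(t)$ is the observation in (\ref{eq.old}) at time $T-t$. With $D=-i\partial_t$ we have the basic identity
\begin{equation}\label{eq.tilt}
D^2O_k=O_{k-2}\Lambda^2 .
\end{equation}

We reverse time and write $\omega(t)=\eta(T-t)$, $I=\{\omega>0\}$ and $\check f(t)=f(T-t)$. Let $L^2_\omega=L^2(I,\omega\,dt;U)$, with scalar product $(\cdot,\cdot)_\omega$. Let $\mathcal P_k$ be the space of $U$-valued polynomials of degree less than $k$, with $\mathcal P_k=\{0\}$ for $k\le0$, and let $\Pi$ be the orthogonal projection of $L^2_\omega$ onto $\mathcal P_k^\perp$. To each $g\in\mathcal P_k^\perp$ we associate the control $f$, with $\check f$ supported in $\bar I$, given by
$$
D^k\check f=\omega g\quad(k\ge0),\qquad\quad \check f=D^{-k}(\omega g)\quad(k<0).
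$$
For $k>0$, orthogonality to $\mathcal P_k$ is exactly the condition for a compactly supported solution to exist. These controls form a Hilbert space $\mathcal U_k$, with norm $\|f\|_{\mathcal U_k}=\|g\|_\omega$, which is continuously embedded in $H^k(\RR;U)$. For $k\ge0$ we have $\|f\|^2_{\mathcal U_k}=\int\!\!\int|\partial_t^kf|^2/\eta$, and $\mathcal U_0$ is the space used in \cite{AC}.

The Fourier coefficients of the solution of (\ref{eq.wave}) satisfy
\begin{equation}\label{eq.ode}
u_n''+c^2\lambda_n^2u_n=-c^2\lambda_n\langle f,Bw_n\rangle_U .
\end{equation}
These equations also define the solution, and give a meaning to (\ref{eq.target}), when $k<0$. Let $(\bar u^0,\bar u^1)$ be the left hand sides of (\ref{eq.target}) for $f=0$, and put
\begin{equation}\label{eq.z}
z=\big(\Lambda^{-1}(\bar u^1-u^1_T),\ \bar u^0-u^0_T\big).
\end{equation}

\begin{lem}\label{le.var}
A control $f\in\mathcal U_k$ achieves (\ref{eq.target}) for the first $N$ Fourier coefficients if and only if
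\begin{equation}\label{eq.var}
(g,\Pi R_k\psi)_\omega=\langle\Lambda^{k+\gamma}z,\psi\rangle
\end{equation}
for all $\psi\in V^N$. It is an averaged control if and only if (\ref{eq.var}) holds for all $\psi\in V^\infty$.
\end{lem}

\begin{proof}
By Duhamel's formula, the contributions of $f$ to $\lambda_n^{-1}u_n'(T)$ and $u_n(T)$ are
$$
-\int c^2\cos(c\lambda_nt)\langle\check f,Bw_n\rangle_U\,dt,\qquad -\int c\sin(c\lambda_nt)\langle\check f,Bw_n\rangle_U\,dt .
$$
After integration in $\sigma$, the required conditions become
\begin{equation}\label{eq.var0}
\int\langle\check f,O_0\psi\rangle_U\,dt=\langle z,\psi\rangle,\qquad\psi\in V^N .
\end{equation}
Replace $\psi$ by $\Lambda^{k+\gamma}\psi$. By (\ref{eq.tilt}), $O_0\Lambda^{k+\gamma}=D^kR_k$ if $k\ge0$, and $D^{-k}O_0\Lambda^{k+\gamma}=R_k$ if $k<0$. Integrating by parts and using $g=\Pi g$ we obtain (\ref{eq.var}).
\end{proof}

We also need a uniqueness property in infinite time. By (\ref{eq.direct}) and (\ref{eq.tilt}), for $\psi\in\HH^0$ the eigenfunction expansion of $R_k\psi$ converges as a tempered distribution on $\RR$.

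\begin{lem}\label{le.half}
If $\psi\in\HH^0$ and $R_k\psi$ is a polynomial on a half-line, then $\psi=0$.
\end{lem}

\begin{proof}
Let $\mathsf P$ be the image of the Lebesgue measure of $\Upsilon$ under $c$, and let $c_*>0$ be the minimum of its support. Denote by $\psi_\lambda$ the component of $\psi$ in the eigenspace of $\lambda$. Take $h\in U$ and $y=\langle R_k\psi,h\rangle_U$. The Fourier transform $\hat y$ is the locally finite sum, over the distinct eigenvalues and the two signs, of the images under $c\mapsto\pm c\lambda$ of the measures
$$
\pi\lambda^\gamma c^{1-k}\langle cB\psi^0_\lambda\mp iB\psi^1_\lambda,h\rangle_U\,d\mathsf P(c).
$$
In particular $\hat y=0$ near the origin. Some derivative $y^{(l)}$ is supported in a half-line, so $\tau^l\hat y$ is the boundary value of a holomorphic function in a half-plane. As it vanishes on an interval, it vanishes identically. Hence $\hat y=0$.

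Suppose that $\psi\ne0$, and let $\lambda$ be the least eigenvalue with $\psi_\lambda\ne0$. No other eigenvalue contributes near $\pm c_*\lambda$. Therefore $c_*B\psi^0_\lambda\mp iB\psi^1_\lambda=0$ for both signs. The eigenfunctions $\psi_\lambda^0,\psi^1_\lambda$ then have zero Cauchy data on $\Gamma_0$, so they vanish by unique continuation. This is a contradiction.
\end{proof}

\section{Observability inequalities in average}\label{sec3}

\subsection{The average at high frequency}

We use the following hypothesis on $a$. It fixes the value of $\gamma$.
\begin{itemize}
\item[(A)] There are $\gamma\ge0$, $\epsilon\in(0,1]$, velocities $0<c_1<\dots<c_\ell$ with $\ell\ge1$, and nonzero complex numbers $A_j$ such that, for every integer $p$,
$$
\int_\Upsilon c^pe^{ic\xi}\,d\sigma=\xi^{-\gamma}\sum_{j=1}^\ell A_jc_j^pe^{ic_j\xi}+\mathcal E_p(\xi),\qquad\xi>0 .
$$
Here $\mathcal E_p$ is a finite sum of terms $e^{i\tilde c\xi}q(\xi)$, with $\tilde c>0$, $q\in C^\infty(0,\infty)$ and $q^{(l)}(\xi)=O(\xi^{-\gamma-\epsilon-l})$ as $\xi\to\infty$, for all $l\ge0$.
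\end{itemize}
We call a point flat if all derivatives of $a$ of positive order vanish there.

\begin{lem}\label{le.A}
Hypothesis (A) holds with $\gamma=0$ if $a$ is a step function, and with $\gamma>0$ if $a\in C^\infty(\Upsilon)$ has no flat points. In particular it holds for every real analytic $a$. If $a$ is smooth and $a'\neq0$ on $\Upsilon$, then $\gamma=1$, $\ell=2$, $c_1=\min c$, $c_2=\max c$ and $|A_j|=\rho(c_j)$, where $\rho(c)=|d\sigma/dc|$.
\end{lem}

\begin{proof}
The case of a step function is immediate. If $a$ has no flat points, it has finitely many critical points. Cut $\Upsilon$ at them, and separate the two ends of each piece by a partition of unity. Let $\sigma_0$ be such an end and let $m$ be the order of vanishing of $c-c(\sigma_0)$. The smooth change of variable $c-c(\sigma_0)=\pm x^m$ turns its contribution into $e^{ic(\sigma_0)\xi}$ times
$$
\int_0^\infty e^{\pm i\xi x^m}\theta(x)\,dx=C_me^{\pm i\pi/(2m)}\theta(0)\,\xi^{-1/m}+O(\xi^{-2/m}).
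$$
Here $\theta\in C_c^\infty([0,\infty))$ and $\theta(0)=c(\sigma_0)^p|d\sigma/dx|(0)$. The expansion is Erd\'elyi's lemma \cite{Er}, with $C_m>0$ and $C_1=1$. Applying $\xi\partial_\xi$ to the integral replaces $\theta$ by $-(x\theta)'/m$, whose value at $0$ is $-\theta(0)/m$. This gives the bounds for the derivatives of the remainder.

Take $\gamma=1/m$ for the largest $m$ that occurs. If this $m$ is at least $2$, all leading coefficients have positive real part, so those with the same velocity cannot cancel. If it is $1$, only the two ends of $\Upsilon$ contribute, and their velocities are different.
\end{proof}

Assume (A) for the rest of this section. Taking real and imaginary parts with $p=2-k$ and $p=1-k$, we find for $t>0$
\begin{equation}\label{eq.dec}
R_k=\sum_{j=1}^\ell c_j^{-k}F_j+K_k,\qquad F_j\psi(t)=t^{-\gamma}\,W(M_j\psi)(c_jt).
\end{equation}
The invertible $2\times2$ matrix $M_j$ is $|A_j|Q_{c_j}$ followed by a rotation determined by $\arg A_j$. The operator $K_k$ collects the terms coming from $\mathcal E_p$.

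Let us call $Z$ an \emph{elementary operator} of velocity $\tilde c\ne0$ and order $\mu$ if
$$
Zv(t)=Be^{i\tilde ct\Lambda}p(t,\Lambda)v ,
$$
where $p$ is smooth in $t$, vanishes for $t$ outside a compact set, and satisfies $|\partial_t^lp(t,\lambda)|\le C_l\lambda^\mu$ for $\lambda\ge\lambda_1$. Let $\chi\in C_c^\infty(0,\infty)$. Then $\chi F_j$ is a finite sum of elementary operators of order $0$ and velocities $\pm c_j$, acting on the components of $\psi$. Likewise $\chi K_k$ is a finite sum of elementary operators of order $-\epsilon$, with $p$ a multiple of $\chi(t)\lambda^\gamma q(t\lambda)$ or of its conjugate. We write $\langle\tau\rangle=(1+\tau^2)^{1/2}$.

\begin{lem}\label{le.elem}
An elementary operator $Z$ is bounded from $\mathcal H^{s+\mu}$ to $H^s(\RR;U)$ for all $s\in\RR$. If $m$ is even and locally Lipschitz, with $|m'(\tau)|\le\langle\tau\rangle^{\mu'}$ a.e., then
\begin{equation}\label{eq.comm}
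\|m(D)Zv-Z\,m(\tilde c\Lambda)v\|_{L^2(\RR;U)}\le C\|v\|_{\mu+\mu'},
\end{equation}
where $C$ depends only on $Z$ and $\mu'$.
\end{lem}

\begin{proof}
Let $v_n$ be the spectral projection of $v$ on $n\le\Lambda<n+1$. Choose $\theta\in C_c^\infty(\RR)$ such that $\tilde\theta(x)=\int\theta(s)e^{isx}ds$ does not vanish on $[0,1]$. Then
$$
Bv_n=\int\theta(s)e^{-ins}Be^{is\Lambda}\,\tilde\theta(\Lambda-n)^{-1}v_n\,ds,
$$
and (\ref{eq.direct}) gives $\|Bv_n\|_U\le C\|v_n\|_0$, uniformly in $n$. Hence, if $|b(\tau,\lambda)|\le\lambda^\mu\langle\tau-\tilde c\lambda\rangle^{-2}$, the Cauchy--Schwarz inequality yields
$$
\int\|B\,b(\tau,\Lambda)v\|_U^2\,d\tau\le C\int\Big(\sum_n\langle\tau-\tilde cn\rangle^{-2}\|v_n\|_\mu\Big)^2d\tau\le C\|v\|_\mu^2 .
$$
The Fourier transform of $Zv$ is $B\hat p(\tau-\tilde c\Lambda,\Lambda)v$, and $|\hat p(x,\lambda)|\le C_l\lambda^\mu\langle x\rangle^{-l}$ for all $l$. This proves the first assertion for $s=0$. For (\ref{eq.comm}) we use the same bound, with $\mu+\mu'$ in place of $\mu$, together with
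$$
|m(\tau)-m(\tilde c\lambda)|\le C\lambda^{\mu'}\langle\tau-\tilde c\lambda\rangle^{|\mu'|+1}.
$$
Taking for $m$ a multiple of $\langle\tau\rangle^s$, with $\mu'=s-1$, gives the first assertion for all $s$.
\end{proof}

It follows that, for $\chi\in C_c^\infty(0,\infty)$ and all real $s$, the operators
\begin{equation}\label{eq.map}
\chi R_k:\HH^s\to H^s(\RR;U),\qquad \chi K_k:\HH^s\to H^{s+\epsilon}(\RR;U),\qquad (1-\Pi)R_k:\HH^s\to L^2_\omega
\end{equation}
are bounded. For the last one, note that $(1-\Pi)y=\sum_{0\le i<k}\pi_i\int\omega\pi_iy\,dt$, where the $\pi_i$ are the real orthonormal polynomials for $\omega$, and that $\omega\pi_i\in C_c^\infty(0,\infty)$. In particular $K_k$ and $(1-\Pi)R_k$ are compact from $\HH^0$ to $L^2_\omega$.

\begin{rem}\label{rem.false}
By (\ref{eq.map}), the right hand side of (\ref{eq.old}) is at most $C\|(\phi^0,\phi^1)\|^2_{Y^{1-\gamma}}$. So (\ref{eq.old}) fails for all $T$ and $\Gamma_0$ whenever $\gamma>0$.
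\end{rem}

The next inequality takes this smoothing into account.

\begin{defn}
We say that $\Obs{k}$ holds if $\|\psi\|_0\le C\|\Pi R_k\psi\|_\omega$ for all $\psi\in\HH^0$.
\end{defn}

For instance, if $\gamma=1$, then $\Obs{0}$ reads
$$
\|(\phi^0,\phi^1)\|^2_{L^2\times H^{-1}}\le C\int_0^T\eta(t)\int_{\Gamma_0}\Big|\int_\Upsilon a(\sigma)\,\partial_\nu\phi\,d\sigma\Big|^2 .
$$

\subsection{Compactness and uniqueness}

The kernel of $\Pi R_k$ is
$$
\mathcal N_k(I)=\{\psi\in\HH^0:\ R_k\psi|_I\in\mathcal P_k\}.
$$
It depends on $I$, but not otherwise on $\omega$ or $T$. Since the averaged dynamics is not a group, the usual invariance argument does not show that this kernel is trivial. We first prove that its elements are more regular.

For $\alpha\le\beta$ and $n\ge1$ put
$$
m_n(x)=x^\alpha\min(x,n)^{\beta-\alpha},\qquad b_{j,n}(\lambda)=m_n(c_j\lambda)/m_n(\lambda).
$$
The function $b_{j,n}$ lies between $c_j^\alpha$ and $c_j^\beta$, and
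\begin{equation}\label{eq.b}
(c_j/c_i)^\alpha\le b_{j,n}/b_{i,n}\le(c_j/c_i)^\beta\qquad\mbox{for }i<j .
\end{equation}
We say that $S(\alpha,\beta)$ holds on $I$ if every sequence $\psi_n\rightharpoonup0$ in $\HH^0$ such that
\begin{equation}\label{eq.S}
\sum_{j=1}^\ell W\big(M_jb_{j,n}(\Lambda)\psi_n\big)(c_jt)\to0\quad\mbox{in }L^2_{loc}(I;U)
\end{equation}
converges strongly.

\begin{lem}\label{le.red}
(i) If $S(-k,-k)$ holds, then $\mathcal N_k(I)$ has finite dimension. If moreover $\mathcal N_k(I)=\{0\}$, then $\Obs{k}$ holds.

(ii) Let $l>0$. If $S(\alpha,\beta)$ holds whenever $-k\le\alpha\le\beta\le l-k$, then $\mathcal N_k(I)\subset\HH^l$.
\end{lem}

\begin{proof}
(i) Let $\psi_n\rightharpoonup0$ and $\Pi R_k\psi_n\to0$. As $(1-\Pi)R_k$ and $K_k$ are compact, (\ref{eq.dec}) gives (\ref{eq.S}) with $b_{j,n}=c_j^{-k}$. Hence $\psi_n\to0$. This excludes an infinite orthonormal sequence in the kernel. If the kernel is trivial, any sequence of unit vectors with $\Pi R_k\psi_n\to0$ tends weakly to zero, so no such sequence exists.

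(ii) Let $\psi\in\mathcal N_k(I)\cap\HH^s$ with $0\le s<l$, and let $e=\min(\epsilon,l-s)$. It is enough to show that $\psi\in\HH^{s+e}$. Put
\begin{equation}\label{eq.bracket}
[\tau]=\max\big(|\tau|,\ \lambda_1\min(1,c_1)\big),
\end{equation}
so that $[\Lambda]=\Lambda$ and $[\pm c_j\Lambda]=c_j\Lambda$. Let $\tilde m_n(\tau)=[\tau]^s\min([\tau],n)^e$. Uniformly in $n$ we have $\tilde m_n\le C\langle\tau\rangle^{s+e}$ and $|\tilde m_n'|\le C\langle\tau\rangle^s$.

Take $\chi\in C_c^\infty(I)$. The function $\chi R_k\psi$ is smooth, and $\chi K_k\psi\in H^{s+e}$ by (\ref{eq.map}). Therefore $\tilde m_n(D)\chi\sum_jc_j^{-k}F_j\psi$ is bounded in $L^2$. By (\ref{eq.comm}), so is
$$
\chi\sum_jc_j^{-k}F_j\,\tilde m_n(c_j\Lambda)\psi=\chi\sum_jF_j\,b_{j,n}(\Lambda)\,\tilde m_n(\Lambda)\psi,
$$
where $\alpha=s-k$ and $\beta=s+e-k$. If $\psi\notin\HH^{s+e}$, then $\|\tilde m_n(\Lambda)\psi\|_0\to\infty$. The unit vectors $\psi_n=\tilde m_n(\Lambda)\psi/\|\tilde m_n(\Lambda)\psi\|_0$ then satisfy (\ref{eq.S}). They tend weakly to zero, because each of their Fourier coefficients tends to zero. This contradicts $S(\alpha,\beta)$.
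\end{proof}

For smooth data, uniqueness holds in the time of the fastest wave.

\begin{lem}\label{le.smooth}
Let $a$ be smooth with $a'\ne0$, and assume (G) and $c_2|I|>T_0$. If $k\le0$ and $\psi\in\mathcal N_k(I)$ belongs to every $\HH^s$, then $\psi=0$.
\end{lem}

\begin{proof}
Let $l\ge-k$ be even, $\varphi=\Lambda^{l+k+\gamma}\psi$ and $M(c)=\rho(c)Q_c$. By (\ref{eq.tilt}), the function
$$
y(t)=D^{l+k}R_k\psi(t)=O_{-l}\varphi(t)=\int_{c_1}^{c_2}c^l\,W(M(c)\varphi)(ct)\,dc
$$
vanishes on $I$. An integration by parts in $c$ gives, on $I$,
$$
0=(t\partial_t+l+1)y=\Big[c^{l+1}W(M(c)\varphi)(ct)\Big]_{c=c_1}^{c=c_2}-\int_{c_1}^{c_2}c^{l+1}\,W(M'(c)\varphi)(ct)\,dc .
$$
Divide by $c_2^{l+1}$ and take norms in $L^2(I;U)$. We apply (G) to the term at $c_2$ and (\ref{eq.direct}) to the others, and get
$$
\|\varphi\|_0\le C\Big((c_1/c_2)^{l+1}+\frac1{l+2}\Big)\|\varphi\|_0 ,
$$
with $C$ independent of $l$. For large $l$ this forces $\varphi=0$.
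\end{proof}

\subsection{General domains}

\begin{theorem}\label{th.general}
Assume (A) and (G).

(i) There is an even integer $k_0\ge0$, and for each $\delta>0$ there is $T_\delta>\delta$, such that $\Obs{k}$ holds for all $k\ge k_0$ whenever $I\supset(\delta,T_\delta)$. If $\ell=1$ we can take $k_0=0$.

(ii) If $a$ is smooth with $a'\neq0$, and $c_2|I|>T_0$, then $\Obs{k}$ holds for all sufficiently negative $k$.
\end{theorem}

\begin{proof}
(i) Let $E=[2\delta,2\delta+1+T_0/c_1]$ and $\alpha\le\beta\le-k_0$. By (\ref{eq.b}), $b_{j,n}\le(c_1/c_2)^{k_0}b_{1,n}$ for $j\ge2$. By (G) and (\ref{eq.direct}), the norm in $L^2(E;U)$ of the sum in (\ref{eq.S}) is at least
$$
\big(C^{-1}-C(c_1/c_2)^{k_0}\big)\,\|b_{1,n}(\Lambda)\psi_n\|_0 .
$$
The constant $C$ is independent of $\delta,\alpha,\beta$ and $k_0$, and the negative term is absent if $\ell=1$. Fix $k_0$ so that the factor in parentheses is positive. Then $S(\alpha,\beta)$ holds for $\alpha\le\beta\le-k_0$ on every $I\supset E$.

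By Lemma \ref{le.red}(i), the spaces $\mathcal N_{k_0}((\delta,t))$ have finite dimension for $t>\max E$. They decrease with $t$, and their intersection is trivial by Lemma \ref{le.half}. Hence one of them is trivial, say for $t=T_\delta>\max E$.

Now let $I\supset(\delta,T_\delta)$, $k\ge k_0$ and $\psi\in\mathcal N_k(I)$. Lemma \ref{le.red}(ii) gives $\psi\in\HH^{k-k_0}$. By (\ref{eq.tilt}), $R_{k_0}\Lambda^{k-k_0}\psi=D^{k-k_0}R_k\psi$, which belongs to $\mathcal P_{k_0}$ on $I$. Thus $\psi=0$, and Lemma \ref{le.red}(i) gives $\Obs{k}$.

(ii) Take a compact interval $E\subset I$ with $c_2|E|>T_0$. Since $b_{1,n}\le(c_1/c_2)^\alpha b_{2,n}$, the same estimate, with the fast wave as leading term, proves $S(\alpha,\beta)$ for all sufficiently large $\alpha$ and all $\beta\ge\alpha$. If $-k$ is large, Lemma \ref{le.red}(ii) shows that $\mathcal N_k(I)$ is contained in every $\HH^s$. It is trivial by Lemma \ref{le.smooth}, and Lemma \ref{le.red}(i) applies.
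\end{proof}

\subsection{Boxes and star-shaped domains}

We now reach $k=0$ in an explicit time. Let $a$ be smooth with $a'\ne0$, and put
$$
r=\frac{c_1}{c_2}<1,\qquad\kappa=\frac{c_1\rho(c_1)}{c_2\rho(c_2)} .
$$
Since $|M_jx|^2=\rho(c_j)^2c_j^2(c_j^2|x^0|^2+|x^1|^2)$, we have $|M_1x|\le\kappa|M_2x|$ for $x\in\mathbb C^2$. For $a(\sigma)=\sigma^p$ on $[\sigma_1,\sigma_2]$, with $p>0$, one finds $\kappa=\sigma_1/\sigma_2$ and $r=\kappa^{p/2}$. So the conditions on $\kappa$ below hold on every interval when $0<p<4$.

\begin{theorem}\label{th.sharp}
Let $a$ be smooth with $a'\neq0$.

(i) Let $\Omega=\prod_{i=1}^d(0,L_i)$, let $\Gamma_0$ be the union of the faces $x_i=0$, and let $L_0={\rm diam}\,\Omega$. If $\kappa^2<r$ and $c_2|I|>2L_0$, then $\Obs{0}$ holds.

(ii) Suppose that, for some $x_0$, $(x-x_0)\cdot\nu$ is nonnegative on $\Gamma$ and vanishes a.e.\ outside $\Gamma_0$. Let $L_0=\max_{\bar\Omega}|x-x_0|$. Then $\Obs{0}$ holds if
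$$
\kappa<1\qquad\mbox{and}\qquad|I|>\frac{2L_0}{1-\kappa^2}\Big(\frac1{c_2}+\frac{\kappa^2}{c_1}\Big).
$$

(iii) In the geometry of (i), if $c_2T\le2L_0$, then $\Obs{k}$ fails for every $k$ and every weight $\eta$.
\end{theorem}

\begin{proof}
The geometry of (i) is a case of that of (ii), with $x_0=(L_1,\dots,L_d)$. In this geometry the multiplier $2(x-x_0)\cdot\nabla\phi+(d-1)\phi$ gives the classical estimate \cite{Ko}
\begin{equation}\label{eq.mult}
\Big|\int_E\int_{\Gamma_0}(x-x_0)\cdot\nu\,|Wp|^2-|E|\,\|p\|_0^2\Big|\le2L_0\|p\|_0^2 .
\end{equation}
Thus (G) holds with $T_0=2L_0$, and $c_2|I|>T_0$ in both (i) and (ii). By Lemmas \ref{le.red} and \ref{le.smooth}, it suffices to prove $S(\alpha,\beta)$ for $0\le\alpha\le\beta$.

Let $\psi_n\rightharpoonup0$ satisfy (\ref{eq.S}). Set $p_n=M_2b_{2,n}(\Lambda)\psi_n$ and $q_n=M_1b_{1,n}(\Lambda)\psi_n$. Both sequences tend weakly to zero. By (\ref{eq.b}) we have $b_{1,n}\le b_{2,n}$. So, in the norm of $\mathbb C^2$, each Fourier coefficient of $q_n$ is at most $\kappa$ times that of $p_n$. Moreover
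\begin{equation}\label{eq.two}
Wp_n(c_2t)+Wq_n(c_1t)\to0\quad\mbox{in }L^2_{loc}(I;U).
\end{equation}
We have to show that $p_n\to0$.

\medskip\noindent\emph{Proof of (ii).} Take a compact interval $E\subset I$ such that $|E|-2L_0/c_2>\kappa^2(|E|+2L_0/c_1)$. Use on $E\times\Gamma_0$ the $L^2$ seminorm with weight $(x-x_0)\cdot\nu$. By (\ref{eq.mult}), the seminorm of the sum in (\ref{eq.two}) is at least
$$
\Big((|E|-2L_0/c_2)^{1/2}-\kappa(|E|+2L_0/c_1)^{1/2}\Big)\|p_n\|_0 .
$$
Hence $p_n\to0$.

\medskip\noindent\emph{Proof of (i).} The eigenfunctions are $w_\xi=\prod_i(2/L_i)^{1/2}\sin(\xi_ix_i)$, with $\xi_i\in(\pi/L_i)\{1,2,\dots\}$, and $\Lambda w_\xi=|\xi|w_\xi$. Fix a face $x_i=0$, and let $B_i,W_i$ be the restrictions of $B,W$ to it. Let $\xi'$ be $\xi$ without its $i$-th entry. Put $\Theta=|\xi'|/|\xi|$, the sine of the angle of incidence, which we also regard as a Fourier multiplier. If $d=1$, then $\Theta=0$. We have
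$$
B_iw_\xi=-(2/L_i)^{1/2}(1-\Theta^2)^{1/2}\,w_{\xi'} ,
$$
where the functions $w_{\xi'}$ are orthonormal on the face.

\smallskip\emph{Step 1: estimates in a sector.} Let the coefficients of $p$ be supported in $\{\Theta\le\vartheta\}$, with $\vartheta<1$, and let $E$ be a bounded interval. We claim that
\begin{equation}\label{eq.sector}
\|p\|_0\le C\|W_ip\|_{L^2(E)}\qquad\mbox{if }|E|(1-\vartheta^2)^{1/2}>2L_i .
\end{equation}
We also claim that, for $\vartheta\le1/2$ and with $C$ independent of $\vartheta$,
\begin{equation}\label{eq.normal}
\begin{array}{ll}
\|W_ip\|^2_{L^2(E)}\ge(2-C\vartheta)\|p\|_0^2&\mbox{if }|E|>2L_i,\\[2pt]
\|W_ip\|^2_{L^2(E)}\le(2+C\vartheta)\|p\|_0^2&\mbox{if }|E|<2L_i .
\end{array}
\end{equation}
By orthogonality we can fix $\xi'$, as long as the constants do not depend on it. Write $\mu_m=|\xi|$ for $\xi_i=m\pi/L_i$. The coefficient of $w_{\xi'}$ in $W_ip$ is
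$$
y(s)=\sum_m\big(a_m^+e^{i\mu_ms}+a_m^-e^{-i\mu_ms}\big),\qquad|a_m^+|^2+|a_m^-|^2=L_i^{-1}(1-\Theta^2)|p_\xi|^2 .
$$
In the sector, $\partial|\xi|/\partial\xi_i$ lies between $(1-\vartheta^2)^{1/2}$ and $1$. So the frequencies $\pm\mu_m$ are separated by at least $g_0=(\pi/L_i)(1-\vartheta^2)^{1/2}$. Ingham's theorem \cite{In} states that then $\sum|a_m^\pm|^2\le C\int_E|y|^2$ if $|E|>2\pi/g_0$, with $C$ depending only on $g_0$ and $|E|$. This is (\ref{eq.sector}). Such a use of sectors appears, for a single wave equation, in \cite{Me}.

For $d=1$, (\ref{eq.normal}) follows from Parseval's identity. Let $d\ge2$. Then $|\xi'|$ is bounded below by a positive constant and $\mu_m\ge|\xi'|/\vartheta$. For $\chi\in C_c^\infty(\RR)$ we deduce
$$
\big|\hat\chi(\mu_m-\mu_{m'})-\hat\chi((m-m')\pi/L_i)\big|\le\frac{C\vartheta^2}{\langle m-m'\rangle^{2}},\qquad
|\hat\chi(\pm(\mu_m+\mu_{m'}))|\le\frac C{(\vartheta^{-1}+m+m')^{2}} .
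$$
Expanding the square and using Schur's test, we obtain
$$
\int\chi|y|^2\,ds=\sum_\pm\int\chi\Big|\sum_ma_m^\pm e^{\pm im\pi s/L_i}\Big|^2ds+O(\vartheta)\sum_m|p_\xi|^2 .
$$
If $|E|>2L_i$, take $0\le\chi\le1$ supported in $E$ and equal to $1$ on an interval of length $2L_i$. If $|E|<2L_i$, take $0\le\chi\le1$ equal to $1$ on $E$ and supported in an interval of length $2L_i$. Parseval's identity then gives (\ref{eq.normal}).

\smallskip\emph{Step 2: localization in the angle.} For every even $h\in C_c^\infty(\RR)$ we have
\begin{equation}\label{eq.snell}
W_i\big(h(\Theta)p_n\big)(c_2t)+W_i\big(h(\Theta/r)q_n\big)(c_1t)\to0\quad\mbox{in }L^2_{loc}(I;U).
\end{equation}
To see this, multiply (\ref{eq.two}) by $\chi\in C_c^\infty(I)$ and apply $m(D)$ to the coefficient of each $w_{\xi'}$, where $m(\tau)=h(c_2|\xi'|/[\tau])$ and $[\tau]$ is given by (\ref{eq.bracket}). Uniformly in $\xi'$, the function $m$ is bounded and $|m'|\le C\langle\tau\rangle^{-1}$. Also $m(c_2|\xi|)=h(\Theta)$ and $m(c_1|\xi|)=h(\Theta/r)$. We use (\ref{eq.comm}) for each $\xi'$ and add the squares. The total error is at most $C(\|p_n\|_{-1}+\|q_n\|_{-1})$, which tends to zero.

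\smallskip\emph{Step 3: nearly normal incidence.} Choose a compact interval $E\subset I$ with $c_1|E|<2L_i<c_2|E|$. Let $h$ be nonincreasing on $[0,\infty)$, equal to $1$ near $0$ and supported in $[-\vartheta,\vartheta]$. Then $\|h(\Theta/r)q_n\|_0\le\kappa\|h(\Theta)p_n\|_0$. By (\ref{eq.normal}), for small $\vartheta$ the norm in $L^2(E)$ of the sum in (\ref{eq.snell}) is at least
$$
\bigg(\Big(\frac{2-C\vartheta}{c_2}\Big)^{1/2}-\kappa\Big(\frac{2+C\vartheta}{c_1}\Big)^{1/2}\bigg)\|h(\Theta)p_n\|_0 .
$$
As $\kappa^2<c_1/c_2$, the first factor is positive for small $\vartheta$. Hence $h(\Theta)p_n\to0$.

\smallskip\emph{Step 4: the other angles.} Let $\vartheta_i=(1-L_i^2/L_0^2)^{1/2}$. Since $c_2|I|>2L_0$, there is $\bar\vartheta\in(\vartheta_i,1)$ with $c_2|I|(1-\bar\vartheta^2)^{1/2}>2L_i$. Let $\vartheta^*$ be the supremum of the numbers $\vartheta\le1$ for which ${\bf 1}_{\{\Theta\le\vartheta\}}p_n\to0$. By Step 3, $\vartheta^*>0$.

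Suppose that $\vartheta^*<\bar\vartheta$. Take $h$ equal to $1$ in a neighborhood of $[0,\vartheta^*]$, with compact support in $\{|x|<\min(\vartheta^*/r,\bar\vartheta)\}$. Then $h(\Theta/r)$ is supported in $\{\Theta\le\vartheta\}$ for some $\vartheta<\vartheta^*$, so $h(\Theta/r)q_n\to0$. Now (\ref{eq.snell}), (\ref{eq.direct}) and (\ref{eq.sector}) give $h(\Theta)p_n\to0$, against the definition of $\vartheta^*$.

Thus $\vartheta^*>\vartheta_i$, and the part of $p_n$ with $\xi_i/|\xi|\ge L_i/L_0$ tends to zero. Every $\xi$ satisfies this inequality for some $i$, because $\sum_{i\ge1}L_i^2=L_0^2$. Hence $p_n\to0$.

\medskip\noindent\emph{Proof of (iii).} We use waves that travel along the diagonal. For an integer $l\ge1$ consider the unit vector
$$
v=l^{-d/2}\sum_{m\in\{0,\dots,l-1\}^d}w_{\xi+\zeta_m},\qquad\zeta_m=(\pi m_i/L_i)_{i=1}^d .
$$
Let $|\xi|\to\infty$ with $\xi/|\xi|\to(L_1,\dots,L_d)/L_0$. Then $v\rightharpoonup0$ and $|\xi+\zeta_m|-|\xi|\to\pi(m_1+\dots+m_d)/L_0$. Therefore, locally uniformly in $s$,
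$$
\|B_ie^{\pm is\Lambda}v\|^2\to\frac{2L_i}{l\,L_0^2}\Big|\sum_{j=0}^{l-1}e^{ij\pi s/L_0}\Big|^2 .
$$
The limit is $O(1/l)$ on compact subsets of $(0,2L_0)$, and $c_1\bar I\cup c_2\bar I$ is such a subset. By (\ref{eq.dec}) and the compactness of $K_k$, we get $\limsup\|R_k(v,0)\|^2_\omega\le C/l$. Since $l$ is arbitrary, $\Obs{k}$ fails.
\end{proof}

\section{Numerical approximation of the controls}\label{sec4}

The discrete system of \cite{AC} consists of the equations (\ref{eq.ode}) for $n\le N$, with the projected initial data and target. We denote by $f^N_k$ its averaged control of least norm in $\mathcal U_k$. Thus $f_0^N$ is the control $f^N$ of \cite{AC}. We denote by $f_k$ the averaged control of least norm in $\mathcal U_k$ for (\ref{eq.wave}), when there is one.

To compute $f^N_k$ one solves the linear system of size $2N$
\begin{equation}\label{eq.gal}
\psi^N\in V^N,\qquad(\Pi R_k\psi^N,\Pi R_k\psi)_\omega=\langle\Lambda^{k+\gamma}z,\psi\rangle\quad\mbox{for all }\psi\in V^N,
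\end{equation}
and takes the control associated with $g^N=\Pi R_k\psi^N$. For $k>0$, the only new operations are the subtraction of a polynomial and $k$ integrations in time. This is an instance of the dual least squares method \cite[Section 3.3]{EHN}, and the projection argument below is the standard one for it. Neither (A) nor (G) is needed.

\begin{proposition}\label{pr.dich}
For all $k$, $N$ and $T$, problem (\ref{eq.gal}) has a unique solution, and it gives $f_k^N$. If (\ref{eq.wave}) has an averaged control in $\mathcal U_k$, then $f^N_k\to f_k$ in $\mathcal U_k$, and
\begin{equation}\label{eq.best}
\|f_k-f_k^N\|_{\mathcal U_k}=\min_{\psi\in V^N}\|g-\Pi R_k\psi\|_\omega ,
\end{equation}
where $g$ is associated with $f_k$. Otherwise $\|f_k^N\|_{\mathcal U_k}\to\infty$.
\end{proposition}

\begin{proof}
For $\psi\in V^N$ the function $R_k\psi$ is entire. If $\Pi R_k\psi=0$, it is a polynomial on $\RR$, and $\psi=0$ by Lemma \ref{le.half}. So (\ref{eq.gal}) is uniquely solvable. By Lemma \ref{le.var}, the discrete averaged controls correspond to the elements of $\mathcal P_k^\perp$ whose orthogonal projection onto $\Pi R_kV^N$ is $g^N$. Hence $g^N$ gives the one of least norm.

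If $f_k$ exists, it is also a discrete control, which proves (\ref{eq.best}). By minimality $g$ lies in the closure of $\Pi R_kV^\infty$, so $g^N\to g$. Finally, $\|g^N\|_\omega$ is nondecreasing. If it is bounded, a weak limit point of $g^N$ satisfies (\ref{eq.var}) on $V^\infty$ and gives an averaged control.
\end{proof}

\section{Convergence of the discrete controls}\label{sec5}

We can now state the main result.

\begin{theorem}\label{th.main}
Let $a$, $\Omega$, $\Gamma_0$, $\eta$ and $k$ be as in Theorem \ref{th.general}(i) or (ii), or as in Theorem \ref{th.sharp}(i) or (ii) with $k=0$. Let $(u^0,u^1)\in Y^k$.

(i) If $(u^0_T,u^1_T)\in Y^{k+\gamma}$, then $f_k$ exists and $f_k^N\to f_k$ in $\mathcal U_k$, hence in $H^k(\RR;U)$. If the target is not in $Y^{k+\gamma}$, then $\|f^N_k\|_{H^k(\RR;U)}\to\infty$.

(ii) There is $s_*>0$ such that, for $0\le s\le s_*$,
\begin{equation}\label{eq.rate}
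\|f_k-f_k^N\|_{\mathcal U_k}\le CN^{-s/d}\Big(\|(u^0,u^1)\|_{Y^{k+s}}+\|(u^0_T,u^1_T)\|_{Y^{k+\gamma+s}}\Big),
\end{equation}
with $C$ independent of $N$ and of the data.

(iii) In the two cases of Theorem \ref{th.general} there is $k_1$, which may depend on $\eta$ but not on $k$, such that (\ref{eq.rate}) holds for $0\le s\le|k|-k_1$. If $\ell=1$, it holds for all $s\ge0$.

(iv) For the values of $s$ in (ii) and (iii) the order is sharp: for each $N$ there are nonzero data for which the reverse of (\ref{eq.rate}) holds, with a positive constant independent of $N$.
\end{theorem}

\begin{proof}
In all cases (A) and $\Obs{k}$ hold. So the Gramian $G=R_k^*\Pi R_k$ is an isomorphism of $\HH^0$. Adjoints are taken for the scalar products of $\HH^0$ and $L^2_\omega$.

\smallskip\emph{Step 1: convergence.} The uncontrolled solution is $\cos(ct\Lambda)u^0+(c\Lambda)^{-1}\sin(ct\Lambda)u^1$. By (A) with $p=-1,0,1$, its average at time $T$ gains $\gamma$ derivatives. Therefore, for every real $s$,
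\begin{equation}\label{eq.free}
\|(\bar u^0,\bar u^1)\|_{Y^{s+\gamma}}\le C\|(u^0,u^1)\|_{Y^s} .
\end{equation}
In view of (\ref{eq.z}), the target is in $Y^{k+\gamma}$ if and only if $z\in\HH^{k+\gamma}$. In that case put
$$
\hat\psi=G^{-1}\Lambda^{k+\gamma}z,\qquad g=\Pi R_k\hat\psi .
$$
Then $g$ satisfies (\ref{eq.var}) and lies in the closure of $\Pi R_kV^\infty$, so it gives $f_k$. Convergence follows from Proposition \ref{pr.dich}. Moreover, by (\ref{eq.best}), (\ref{eq.map}) and $\Obs{k}$,
\begin{equation}\label{eq.equiv}
C^{-1}\|(1-P^N)\hat\psi\|_0\le\|f_k-f_k^N\|_{\mathcal U_k}\le C\|(1-P^N)\hat\psi\|_0 .
\end{equation}

Conversely, suppose that a subsequence of $f_k^N$ is bounded in $H^k(\RR;U)$. Take $\chi_0\in C_c^\infty(0,\infty)$ equal to $1$ near $\bar I$. For $\psi\in V^\infty$, (\ref{eq.var0}) and (\ref{eq.map}) give
$$
|\langle z,\psi\rangle|\le C\|\chi_0R_0\Lambda^{-\gamma}\psi\|_{H^{-k}}\le C\|\psi\|_{-k-\gamma} .
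$$
Hence $z\in\HH^{k+\gamma}$. This proves (i).

\smallskip\emph{Step 2: the Gramian on $\HH^s$.} For $\alpha\in\RR$ put $F^\alpha=\sum_jc_j^\alpha F_j$. Let $s\in\RR$ and $\chi\in C_c^\infty(0,\infty)$. By (\ref{eq.dec}), (\ref{eq.map}) and (\ref{eq.comm}) with $m=[\tau]^s$, the operator
$$
[D]^s\chi R_k\Lambda^{-s}-\chi F^{s-k}
$$
is bounded from $\HH^{-\epsilon}$ to $L^2(\RR;U)$, and so it is compact on $\HH^0$. For $\psi,\varphi\in V^\infty$, Plancherel's identity gives
\begin{eqnarray*}
\langle G\Lambda^{-s}\psi,\Lambda^s\varphi\rangle&=&\int_\RR\big\langle[D]^s\omega R_k\Lambda^{-s}\psi,\ [D]^{-s}\chi_0R_k\Lambda^s\varphi\big\rangle_U\,dt\\
&&-\big((1-\Pi)R_k\Lambda^{-s}\psi,\ (1-\Pi)R_k\Lambda^s\varphi\big)_\omega .
\end{eqnarray*}
The last term defines a compact operator, by (\ref{eq.map}). Hence $\Lambda^sG\Lambda^{-s}$ is bounded on $\HH^0$, and
\begin{equation}\label{eq.conj}
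\Lambda^sG\Lambda^{-s}=G_s+\mbox{a compact operator},\qquad G_s=(F^{-s-k})^*F^{s-k}.
\end{equation}

Suppose that $s\ge0$ and that $G_s$ is a Fredholm operator of index zero. Then so is $G$ on $\HH^s$. It is injective there, because $\HH^s\subset\HH^0$. So $G$ is an isomorphism of $\HH^s$, and
$$
\|(1-P^N)\hat\psi\|_0\le\lambda_{N+1}^{-s}\|\hat\psi\|_s\le C\lambda_{N+1}^{-s}\|z\|_{k+\gamma+s} .
$$
Together with (\ref{eq.free}), (\ref{eq.equiv}) and Weyl's law $\lambda_N\asymp N^{1/d}$, this gives (\ref{eq.rate}).

For the reverse inequality take zero initial data and the target for which $\hat\psi=(w_{N+1},0)$. Its norm in $Y^{k+\gamma+s}$ is $\|G\hat\psi\|_s\le C\lambda^s_{N+1}$, while the error is at least $C^{-1}$ by (\ref{eq.equiv}).

\smallskip\emph{Step 3: the admissible values of $s$.} It remains to check that $G_s$ is Fredholm of index zero in the stated ranges. For $s=0$ this follows from (\ref{eq.conj}), as $G$ is invertible. The map $s\mapsto G_s$ is continuous in norm, so the property persists for small $s$. This proves (ii). If $\ell=1$, then $G_s$ does not depend on $s$.

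In the case of Theorem \ref{th.general}(i) we have $c_1|I|>T_0$, so $F_1^*F_1$ is invertible by (G). Also $c_1^{-\alpha}F^\alpha\to F_1$ in norm as $\alpha\to-\infty$. Hence there is $k_1$ such that $(F^\beta)^*F^\alpha$ is invertible for all $\alpha,\beta\le-k_1$. In particular $G_s$ is invertible for $0\le s\le k-k_1$. In the case of Theorem \ref{th.general}(ii), $F_2^*F_2$ is invertible and $c_2^{-\alpha}F^\alpha\to F_2$ as $\alpha\to+\infty$. In the same way $G_s$ is invertible for $0\le s\le-k-k_1$. This completes the proof of (iii) and (iv).
\end{proof}

For the unmodified controls $f^N=f_0^N$ of \cite{AC} we obtain the following.

\begin{theorem}\label{th.orig}
(i) Let $a(\sigma)=\sigma$ on $[\sigma_1,\sigma_2]$, with $0<\sigma_1<\sigma_2$. Let $\Omega$ and $\Gamma_0$ be as in Theorem \ref{th.sharp}(i), and put $T^*=2\,{\rm diam}(\Omega)/\sqrt{\sigma_2}$. If $|I|>T^*$ and $(u^0,u^1)\in L^2\times H^{-1}$, then $f^N$ converges in $L^2((0,T)\times\Gamma_0)$ if and only if the target is in $H^1_0\times L^2$. The limit is the averaged control $f_0$.

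(ii) In the same setting, if $T\le T^*$, then for each $\eta$ there is a target in $H^1_0\times L^2$ for which $\|f^N\|_{L^2}\to\infty$, with zero initial data.

(iii) Assume only (A) and (G). Let $k_0$ and $T_\delta$ be as in Theorem \ref{th.general}, and let $I\supset[\delta,T_\delta]$. For all initial data in $Y^{k_0}$ and all targets in $Y^{k_0+\gamma}$, the averaged control $f_0$ exists and $f^N\to f_0$ in $L^2((0,T)\times\Gamma_0)$.
\end{theorem}

\begin{proof}
(i) Here $\gamma=1$ and $\kappa=r^2$, so Theorems \ref{th.sharp}(i) and \ref{th.main}(i) apply.

(ii) Take a weight $\tilde\eta$ that is positive on the support of $\eta$. By Theorem \ref{th.sharp}(iii), $R_0$ is not bounded below for this weight, so its adjoint is not onto. By Lemma \ref{le.var}, some target in $Y^1$ has no averaged control in $L^2$ supported in the support of $\eta$. A weak limit of a bounded subsequence of $f^N$ would be such a control, by (\ref{eq.var0}).

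(iii) Take a weight $\tilde\omega$ that is positive exactly on $(\delta,T_\delta)$. Theorem \ref{th.main}(i), with this weight and $k=k_0$, gives an averaged control $f\in L^2$ with $\check f$ supported in $[\delta,T_\delta]$. Since $\omega$ has a positive lower bound on that interval, $f$ belongs to the space $\mathcal U_0$ of the original weight. Proposition \ref{pr.dich} concludes the proof.
\end{proof}

\begin{rem}
A suitable weight gives an explicit range of orders for $k=0$. In Theorem \ref{th.orig}(i), let $\Omega=(0,1)^d$ and $\omega(t)=t^2\chi(t)$, with $0\le\chi\le1$ and $\chi=1$ on $[1,T-1]$. By (\ref{eq.mult}), $\|F_j\psi\|_\omega^2=(T+O(1))\|M_j\psi\|_0^2$. Hence $\|F_1\psi\|_\omega\le(r^2+O(1/T))\|F_2\psi\|_\omega$. On the other hand,
$$
{\rm Re}\,\langle G_s\psi,\psi\rangle\ge\big(\|F_2\psi\|_\omega-r^s\|F_1\psi\|_\omega\big)\big(\|F_2\psi\|_\omega-r^{-s}\|F_1\psi\|_\omega\big).
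$$
So for each $0\le s<2$ the operator $G_s$ is invertible, and (\ref{eq.rate}) holds, when $T$ is large.
\end{rem}

\section{Two examples}\label{sec6}

In both examples $\Omega=(0,1)$ and $\Gamma_0=\{0\}$, so that $\lambda_n=n\pi$ and $Bw_n=-\sqrt2$.

\bigskip

{\bf Example 1.} We show that $k_0=0$ is not always possible in Theorem \ref{th.general}, and that the condition $\kappa<1$ cannot be dropped from Theorem \ref{th.sharp}(ii). Let $a(\sigma)=e^\sigma$ on $[0,\log4]$. Then $c\in[1,2]$, $\rho(c)=2/c$ and $\kappa=1$. A direct integration gives
$$
R_0(0,v)(t)=2t^{-1}B\big(\cos(t\Lambda)-\cos(2t\Lambda)\big)v .
$$
For $v=\sum_{j=1}^nw_{2^j}$ the sum telescopes to $2\sqrt2\,t^{-1}(\cos(2^{n+1}\pi t)-\cos(2\pi t))$. This is bounded in $L^2_\omega$, whereas $\|v\|_0^2=n$. So $\Obs{0}$ fails for every $T$ and every $\eta$. As in Theorem \ref{th.orig}(ii), $f^N$ diverges for some target in $H^1_0\times L^2$.

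\bigskip

{\bf Example 2.} Remark 4 of \cite{AC} asserts that, under (\ref{eq.old}), the original method has order $N^{-s/d}$ for data in $Y^s$, with no restriction on $s$. This fails for $s>1$ in the following case, which is our reason for introducing the methods with $k>0$.

Let $a=1$ on $[0,1]$ and $a=4$ on $(1,2]$, so that $\gamma=0$. Let $T=2+3\delta/2$ with $\delta>0$ small. Choose $\omega$ supported in $[\delta/2,T-\delta/2]$, equal to $1$ on $[\delta,T-\delta]$, and such that $\sum_{j\in\mathbb Z}\omega(t+2j)=1$. The function $O_0\psi(t)=W\psi(t)+W(Q_2\psi)(2t)$ has period $2$, and
$$
\|O_0\psi\|_\omega=\|O_0\psi\|_{L^2(0,2)}\ge\sqrt2\,(\|Q_2\psi\|_0-\|\psi\|_0)\ge\sqrt2\,\|\psi\|_0 .
$$
Thus (\ref{eq.old}) and $\Obs{0}$ hold.

Take $(u^0,u^1)=(w_1,0)$ and the zero target. The second component of $z$ is $(\cos\pi T+\cos2\pi T)w_1\ne0$. The function $g=O_0\hat\psi$ associated with $f_0$ has period $2$. Let $g_n=\int_0^2g\sin(n\pi t)\,dt$. Testing (\ref{eq.var}) with $\psi=(0,w_n)$ gives
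$$
g_1+2g_2\ne0,\qquad g_n+2g_{2n}=0\quad(n\ge2).
$$
Hence $g_{2^j}=(-1/2)^{j-1}g_2$ for $j\ge1$. The function $\sum_{j\ge0}(-1/2)^j\sin(2^j\pi t)$ is orthogonal to the range of $O_0$, and so to $g$. This gives $g_1=\frac23g_2$, and therefore $g_2\ne0$.

The function $g^N$ has no frequency larger than $2N\pi$. Choose $j$ with $2N<2^j\le4N$. Since $\sum_{i\in\mathbb Z}\omega(t+2i)^2\ge1/2$, we conclude that
$$
\|f_0-f^N\|_{L^2(0,T)}\ge\frac1{\sqrt2}\|g-g^N\|_{L^2(0,2)}\ge\frac{|g_{2^j}|}{\sqrt2}\ge\frac{|g_2|}{2\sqrt2\,N},
$$
although the data consist of a single eigenfunction.

\section{Conclusions}

For real analytic coefficients, large times and regular data, the convergence of the spectral method follows from the controllability of a single wave equation. In that setting a change of the minimized norm gives any algebraic order. For $a(\sigma)=\sigma$ in a box we have found the exact space of targets and the optimal time, for controls that vanish near $t=0,T$.

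Some questions remain. The time $T_\delta$ of Theorem \ref{th.general} is not explicit. We do not know whether $k_0=0$ is possible for $a(\sigma)=\sigma$ in every domain that satisfies (G). Finally, as in the convergence theorem of \cite{AC}, the eigenfunctions and the integrals in $\sigma$ and $t$ are taken to be exact.

\end{document}
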